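# Blocking optimal k-spanning trees with fundamental cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bérczi, Bernáth, Király and Pap proved that a smallest edge set meeting every minimum cost union of $k$ edge-disjoint spanning trees can be found in polynomial time, with $k$ part of the input. We give a short proof. For uniform costs, fix any minimum cut and any $k$ edge-disjoint spanning trees. An optimal solution is obtained by deleting edges, in arbitrary order, from that cut or from a fundamental cut of one of the trees. General costs reduce to this case by the greedy algorithm. The proof needs no partition-connectivity test, submodular function minimization or laminar dual solution.

We also give short proofs of their results on $k$-braids (unions of $k$ edge-disjoint $s$–$t$ paths) with non-negative costs, and of their NP-completeness results for weighted blocking with $k$ part of the input.

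**Keywords:** minimum transversal, $k$-spanning tree, fundamental cut, $k$-braid, $k$-arborescence

## 1 Introduction

A set **blocks** a family if it meets every member of the family. We look for small blocking sets when the family consists of the **optimal**, that is, minimum cost, structures of some kind in a graph.

Three kinds of structures appear. A **$k$-spanning tree** is a union of $k$ edge-disjoint spanning trees. A **$k$-braid** in a graph or digraph is a union of $k$ edge-disjoint paths from $s$ to $t$. An **$s$-rooted $k$-arborescence** is a union of $k$ arc-disjoint spanning trees of a digraph, each directed away from $s$.

Bérczi, Bernáth, Király and Pap [3] studied all three. Our main subject is their theorem that a minimum cardinality set blocking the optimal $k$-spanning trees can be found in polynomial time [3, Theorem 7].

### 1.1 Related work

The proof in [3] has two stages. First, a dual solution describes the optimal $k$-spanning trees by a laminar family, and recursive contraction removes the costs. Second, the remaining problem is solved by testing $(k,l)$-partition-connectivity, that is, whether every partition of the nodes into $p\ge2$ classes has at least $k(p-1)+l$ cross-edges. For $l\geq k$ this is ordinary $(k+l)$-edge-connectivity. The difficulty lies in the range $0<l<k$, where [3] quotes an algorithm from Frank's book [6].

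Other methods are available for the second stage. Baïou, Barahona and Mahjoub [1] separate partition inequalities by minimizing a symmetric submodular function. Király [10] solves the more general problem for hypergraphic matroids. Cong, Xu and Zhao [4] enumerate cocircuits from a fractional packing of bases. Their method applies to many matroids, and for $k$-spanning trees their time bound is $|E|^{O(k)}$.

We borrow the pigeonhole idea of Karger's minimum cut algorithm [9], which also underlies [4]: a small cut meets some tree of a packing in few edges. Our contribution is to apply it to a single class of an optimal partition and to observe that the rest of the partition need not be found. Case 2 of Lemma 3 below is the known calculation for $l\ge k$ [6, Proposition 1.2.11]. The description of optimal bases by cost thresholds is standard.

Blocking all $k$-braids is also called the $k$-route $s$–$t$ cut problem. Hardness results for it and its relatives appear in [2, 8, 12]. Our reduction follows a familiar pattern from that area, in which undeletable edges impose a size constraint on one side of a cut.

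### 1.2 Our results

All the questions below are instances of one problem.

**Problem 1.** *The input is a graph or digraph, a positive integer $k$, non-negative edge costs $c$ and non-negative edge weights $w$, with terminals where needed. Find a set of minimum weight that blocks the $c$-optimal structures of a prescribed kind.*

The result on $k$-spanning trees is proved in Section 2, which uses only the textbook theorems and algorithms for unions of forests and for minimum cuts. Section 3 is independent of it and treats the other results in Table 1. It also repairs a step in the undirected hardness proof of the report [3].

| Structure | Restriction | Result | In [3] | Here |
|---|---|---|---|---|
| $k$-spanning trees | $w\equiv1$ | polynomial | Thm. 7 | Thm. 5 |
| undirected $k$-braids | none | reduces to the directed case | Thm. 19 | Thm. 7 |
| $k$-braids of either kind | $w\equiv1$ | polynomial | Thm. 21, Cor. 22 | Thm. 8 |
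| $k$-braids, rooted $k$-arborescences, $k$-arc-connected spanning subgraphs | $c\equiv0$ | NP-complete | Thms. 14, 15, 23 | Thm. 9 |

*Table 1: The results reproved here. In every row $k$ is part of the input.*

We do not revisit the side result of [3] on undirected $k$-edge-connectivity (its Theorem 12), or the questions left open there.

### 1.3 Notation

Graphs are loopless and have at least two nodes. Parallel edges are allowed and are listed individually. Numerical data are rational, and $s\ne t$. We assume that a structure of the required kind exists, since otherwise the empty set is the answer.

For $\emptyset\ne X\subsetneq V$, the **cut** $\delta(X)$ consists of the edges between $X$ and $V-X$, and $d(X)=|\delta(X)|$. It is a **fundamental cut** of a spanning tree $T$ if $X$ and $V-X$ are the two components of $T-f$ for some $f\in T$. The **cross-edges** of a partition $\mathcal P$ of $V$ are the edges joining different classes. We write $e_F(\mathcal P)$ for the number of cross-edges in an edge set $F$.

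## 2 Blocking optimal k-spanning trees

We use the classical theorem on unions of forests; see [11, Chapters 42 and 51].

**Theorem 2** (Tutte, Nash-Williams, Edmonds)**.** *In a graph $G=(V,E)$, the unions of $k$ forests are the independent sets of a matroid with rank function*
$$r(F)=\min\{e_F(\mathcal P)+k(|V|-|\mathcal P|):\ \mathcal P\text{ is a partition of }V\}.\tag{1}$$
*One can find $k$ disjoint forests in $F$ of total size $r(F)$ in polynomial time. In particular, $F$ contains a $k$-spanning tree if and only if $e_F(\mathcal P)\ge k(|\mathcal P|-1)$ for every partition $\mathcal P$.*

We begin without costs. The next lemma is the main step.

**Lemma 3.** *Let $T_1,\dots,T_k$ be edge-disjoint spanning trees of $G$, and let $C_0$ be a minimum cut. Let $\tau$ be the minimum size of a set blocking all $k$-spanning trees. Then among $C_0$ and the fundamental cuts of $T_1,\dots,T_k$ there is a cut in which any $\tau$ edges form a blocking set.*

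Every cut is itself a blocking set, so every cut has at least $\tau$ edges.

*Proof.* Define the **surplus** of a partition $\mathcal P$ with at least two classes by
$$\sigma(\mathcal P)=e_E(\mathcal P)-k(|\mathcal P|-1)=k+\sum_{X\in\mathcal P}\Big(\frac{d(X)}2-k\Big).\tag{2}$$
A $k$-spanning tree contains at least $k(|\mathcal P|-1)$ cross-edges, so it misses at most $\sigma(\mathcal P)$ of them. Hence:

$(*)$ *If $\sigma(\mathcal P)<\tau$, then any $\tau$ cross-edges of $\mathcal P$ form a blocking set.*

Let $H$ be a blocking set of size $\tau$. Theorem 2 gives a partition $\mathcal P$ with $e_{E-H}(\mathcal P)<k(|\mathcal P|-1)$. It has at least two classes, and $\sigma(\mathcal P)<\tau$.

**Case 1: $d(X)<2k$ for some $X\in\mathcal P$.** The $k$ disjoint trees all meet $\delta(X)$, so one of them meets it in exactly one edge. Thus $\delta(X)$ is a fundamental cut of that tree. Its edges are cross-edges of $\mathcal P$, and $(*)$ applies.

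**Case 2: $d(X)\ge2k$ for every $X\in\mathcal P$.** All terms of the sum in (2) are non-negative. Keeping only two of them gives
$$\tau>\sigma(\mathcal P)\ge k+2\Big(\frac{|C_0|}2-k\Big)=|C_0|-k.$$
The right side is the surplus of the partition formed by the two sides of $C_0$. So $(*)$ applies to that partition. $\square$

**Corollary 4.** *A smallest set blocking all $k$-spanning trees can be found in polynomial time.*

*Proof.* Compute $T_1,\dots,T_k$ and $C_0$. Lemma 3 lists at most $k(|V|-1)+1\le |E|+1$ cuts. For each of them, start from $G$ and delete the edges of the cut one at a time, in any order, until no $k$-spanning tree remains. Each run produces a blocking set. By the lemma, some run stops after $\tau$ deletions. $\square$

We now allow arbitrary costs.

**Theorem 5.** *Given a graph $G=(V,E)$, costs $c$ and a positive integer $k$, a smallest set blocking the optimal $k$-spanning trees can be found in polynomial time.*

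*Proof.* Let $\alpha_1<\dots<\alpha_q$ be the values of $c$, and put $E_j=\{e:c(e)\le\alpha_j\}$. The $k$-spanning trees are the bases of the matroid in Theorem 2, and a basis $B$ has cost
$$c(B)=\alpha_q\,r(E)-\sum_{j<q}(\alpha_{j+1}-\alpha_j)\,|B\cap E_j|.$$
We always have $|B\cap E_j|\le r(E_j)$, and a greedy basis attains all these bounds. So $B$ is optimal exactly when it attains them all. It follows that
$$H\text{ blocks the optimal bases}\iff r(E_j-H)<r(E_j)\text{ for some }j.\tag{3}$$
Indeed, if an optimal basis avoids $H$, then no rank drops. If no rank drops, then the greedy algorithm on $E-H$ produces an optimal basis avoiding $H$.

Use (3) to test each single edge, and stop if one of them blocks. Suppose that none does. Fix $j$, and let $\mathcal P$ attain the minimum in (1) for $F=E_j$. No edge of $E_j$ is a cross-edge of $\mathcal P$, since deleting it would lower the rank of $E_j$. Thus $|\mathcal P|$ is at most the number of components $K$ of $(V,E_j)$, and
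$$r(E_j)=k(|V|-|\mathcal P|)\ge\sum_K k(|V(K)|-1).$$
The rank is additive over components, and $K$ contributes at most $k(|V(K)|-1)$. Therefore every component has a $k$-spanning tree. Moreover, $H$ lowers the rank of $E_j$ exactly when it blocks all $k$-spanning trees of some component with at least two nodes.

Apply Corollary 4 to each such component, for each $j$. By (3), the smallest set obtained is optimal. $\square$

## 3 Blocking optimal k-braids

Besides Menger's theorem, we use the integrality of minimum cost flows; see [11, Chapter 12]. An undirected edge may carry flow in either direction. Opposite amounts are cancelled, which does not increase the cost.

**Theorem 6** (Ford and Fulkerson)**.** *Let $c\ge0$, and let $x$ be an $s$–$t$ flow of value $k$ with at most one unit on each edge. Then the support of $x$ contains a $k$-braid that costs no more than $x$. An optimal $k$-braid can be found in polynomial time.*

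### 3.1 From undirected graphs to digraphs

Let $G^\circ$ arise from a graph $G$ by replacing each edge with two opposite arcs of the same cost and weight. The following proof shortens the argument of [3] by averaging two braids, which avoids the integer decomposition property.

**Theorem 7.** *Problem 1 for undirected $k$-braids reduces in polynomial time to Problem 1 for directed $k$-braids.*

*Proof.* A $k$-braid of $G$ can be oriented into one of $G^\circ$. By Theorem 6, the edges underlying a $k$-braid of $G^\circ$ contain a $k$-braid of $G$ of no greater cost. So the optimal costs agree, and the edges underlying a blocking set of $G^\circ$ form a blocking set of $G$ of no greater weight.

Conversely, let $H$ block in $G$. Then the two orientations of its edges together block in $G^\circ$. Take an inclusionwise minimal blocking subset $H^\circ$ of these arcs. It suffices to show that $H^\circ$ does not contain both orientations $a,a'$ of an edge, for then $w(H^\circ)\le w(H)$.

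If it did, minimality would give optimal $k$-braids $B,B'$ with $B\cap H^\circ=\{a\}$ and $B'\cap H^\circ=\{a'\}$. In terms of incidence vectors, $\frac12(\chi^B+\chi^{B'}-\chi^{\{a,a'\}})$ is a flow of value $k$. It is bounded by 1, vanishes on $H^\circ$, and has at most the optimal cost. By Theorem 6, an optimal $k$-braid avoids $H^\circ$, a contradiction. $\square$

### 3.2 Unit weights

For unit weights the optimum has an explicit formula.

**Theorem 8.** *Consider a graph or digraph with costs $c\ge0$ that contains a $k$-braid. Let $\nu$ be the maximum number of edge-disjoint $c$-shortest $s$–$t$ paths. The smallest sets blocking the optimal $k$-braids have size $\max\{1,\nu-k+1\}$, and one can be found in polynomial time.*

*Proof.* Let $\pi(v)$ be the distance from $s$ to $v$. Let $D_0$ consist of the arcs $uv$ with $\pi(v)=\pi(u)+c(uv)<\infty$, taken from $G^\circ$ in the undirected case. The $s$–$t$ paths of $D_0$ are exactly the shortest paths. Since opposite arcs can be cancelled in a flow, the maximum flow value in $D_0$ with unit capacities is $\nu$. A minimum $s$–$t$ cut of $D_0$ therefore gives a set $C$ of $\nu$ edges meeting every shortest path.

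**Case 1: $\nu\ge k$.** The optimal $k$-braids are the unions of $k$ edge-disjoint shortest paths. Each contains at least $k$ edges of $C$, so any $\nu-k+1$ edges of $C$ block. Deleting fewer edges leaves $k$ of the $\nu$ disjoint shortest paths intact.

**Case 2: $\nu<k$.** Let $P$ be a shortest path, and put $q=|P|+1$, where $|P|$ counts edges. Suppose that each $e\in P$ is avoided by an optimal $k$-braid $B_e$. Take any optimal $k$-braid $B$. One of its $k$ paths is not shortest; replace that path by $P$.

Together with the paths of all the $B_e$, we obtain $qk$ paths whose total cost is less than $q$ times the optimum. An edge outside $P$ is used at most $q$ times. An edge $e\in P$ is used at most $2+(q-2)=q$ times, since $B_e$ avoids it. Sending $1/q$ along each path gives a flow cheaper than an optimal $k$-braid, contrary to Theorem 6.

So a single edge of $P$ blocks. We find it by deleting each edge in turn and recomputing the optimum. $\square$

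### 3.3 NP-completeness for general weights

Edmonds [5] proved that a digraph contains an $s$-rooted $k$-arborescence if and only if every non-empty $Z\subseteq V-s$ has in-degree at least $k$. A digraph is **$k$-arc-connected** if every non-empty $Z\subsetneq V$ has in-degree at least $k$.

**Theorem 9.** *For each of the following families, with $k$ part of the input, it is NP-complete to decide whether a blocking set of weight at most a given $\beta$ exists:*

1. *all undirected $k$-braids;*
2. *all directed $k$-braids;*
3. *all $s$-rooted $k$-arborescences;*
4. *all $k$-arc-connected spanning subgraphs.*

*Proof.* A blocking set can be verified by maximum flow computations, so the problems are in NP. We reduce from Minimum Bisection, which is NP-complete [7]. Given a graph $G_0=(U,E_0)$ with $|U|=2h$ and an integer $0\le b\le|E_0|$, it asks for a set $X\subseteq U$ with $|X|=h$ and $d_{G_0}(X)\le b$.

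Put $k=h+1$, $L=b+2$ and $\beta=Lh+b$. Add nodes $s$ and $t$. Join $s$ to each node of $U$ by $L$ parallel edges. These edges and those of $E_0$ are **light**, of weight 1. Join $t$ to each node of $U$ by one **heavy** edge, of weight $\beta+1$. Only light edges can be deleted within the budget.

By Menger's theorem, a set blocks all $k$-braids exactly when its deletion leaves at most $h$ edges in some cut $\delta(X+s)$ with $X\subseteq U$. This cut has $|X|$ heavy edges and $L(2h-|X|)+d_{G_0}(X)$ light edges. Deleting light edges can bring it down to $h$ edges if and only if $|X|\le h$. The number of deletions required is then
$$L(2h-|X|)+d_{G_0}(X)+|X|-h=Lh+(b+1)(h-|X|)+d_{G_0}(X).$$
This is at most $\beta$ exactly when $|X|=h$ and $d_{G_0}(X)\le b$. This proves the first case.

For the other three, replace each edge by two opposite arcs of the same weight. Following the device of [3], add $k$ heavy arcs from $t$ to every other node, and $k$ heavy arcs to $s$ from every other node. After any deletion of light arcs, a non-empty set $Z\subsetneq V$ still has in-degree at least $k$ if $t\notin Z$ or $s\in Z$.

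The remaining sets have the form $Z=V-(X+s)$ with $X\subseteq U$. No added arc enters such a set, so its entering arcs correspond to the edges of $\delta(X+s)$. By Menger's theorem, Edmonds' theorem and the definition, respectively, each of the three families is blocked exactly when one of these in-degrees falls below $k$. The same count therefore applies. $\square$

**Remark.** Claim 24 of the report [3] asserts that a bipartite graph with two classes of size $k$ has a perfect matching whenever joining a source to one class and a sink to the other creates an undirected $k$-braid. This implication fails. The graph with edges $x_1y_1,x_2y_1,x_3y_1,x_3y_2,x_3y_3$ has no perfect matching, yet the paths $sx_1y_1t$, $sx_2y_1x_3y_2t$ and $sx_3y_3t$ are edge-disjoint. The directed parts of that claim are unaffected, and Theorem 9 confirms the undirected hardness statement.
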